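\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cp}{C^\infty_{\mathrm{pol}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\der}{\mathrm{d}}

\title{Short proofs of non-acceleration for heavy-ball samplers\\
and of second order bias for a Nesterov sampler}
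\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many kinetic Langevin samplers are noisy versions of Polyak's heavy-ball method. Sharma (2026) proved that no such sampler converges at an accelerated rate in Wasserstein distance uniformly over strongly convex potentials, by reduction to a deterministic theorem of Goujaud, Taylor and Dieuleveut. We give a proof of about one page which includes the deterministic part and quotes no earlier result. The counterexample is a single formula: an isotropic quadratic plus one bump at each vertex of a regular polygon with unit sides. The proof bounds the convergence rate by a multiple of $1/\kappa$, where $\kappa$ is the condition number. We also shorten the proof that the Nesterov sampler of the same paper has $\mathcal O(h^2)$ bias. After independent Gaussian noise is added to its velocity, that sampler is a leapfrog step combined with an unadjusted Langevin step and a partial refreshment, up to $\mathcal O(h^3)$ in two variances.
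\end{abstract}

\section{Introduction}

The cost of sampling a Gibbs measure $\mu\propto e^{-U}\der x$ by a gradient method grows with the condition number $\kappa$ of the potential $U$. In optimization, momentum can reduce the corresponding cost from order $\kappa$ to order $\sqrt\kappa$. Nesterov's method \citep{nesterov1983} does so for all smooth strongly convex functions. The heavy-ball method \citep{polyak1964} does so for quadratics, but not for the whole class \citep{goujaud2025}.

This distinction matters for sampling, because the positions of the common kinetic Langevin integrators obey a heavy-ball recurrence with noise. \citet{bourabee2026} used this fact to prove total variation lower bounds for Strang splittings. \citet{sharma2026} then proved a Wasserstein non-acceleration theorem for general samplers of heavy-ball type, and proposed a second order sampler built on Nesterov's recurrence instead.

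\paragraph{Contributions.} Our main purpose is a short and complete proof of the non-acceleration theorem. We also treat the theorem that justifies the Nesterov sampler. The results are Sharma's, and our contribution lies in the proofs.
\begin{itemize}
\item We prove \citet[Theorem~6]{sharma2026} for every $d\geq2$ and with the quantitative rate $\cO(1/\kappa)$ (Theorem~\ref{thm:hb}). The deterministic obstruction, which is the hard part and which that paper imports, is proved here in a few lines. No interpolation inequalities, secant slope estimates or smoothing are needed.
\item We prove \citet[Theorem~2]{sharma2026} under its original hypotheses (Theorem~\ref{thm:bias}). An exact identity in law removes all half-integer powers of $h$ from the problem. The only quoted result is a regularity estimate for the continuous Langevin diffusion, which the original proof also uses.
\end{itemize}
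Earlier arguments, and the ideas we take from them, are discussed next to each theorem.

\paragraph{Notation and overview.} Throughout, $F=-\nabla U$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm and $\W$ is the $2$-Wasserstein distance. The space $\Cp$ consists of the smooth functions that grow at most polynomially, together with each of their derivatives. Section~\ref{sec:prelim} fixes the recurrences. Section~\ref{sec:bias} concerns the Nesterov sampler, with proofs in Appendix~\ref{app:bias}. Section~\ref{sec:hb} proves non-acceleration and can be read on its own after \eqref{eq:hb}.

\section{Momentum recurrences and Langevin generators}\label{sec:prelim}

For $\alpha>0$ and $0\leq\eta<1$, a \emph{heavy-ball trajectory} for $U$ is a sequence $(x_n)_{n\geq-1}$ in $\R^d$ with
\begin{align}
x_{n+1}=x_n+\eta(x_n-x_{n-1})-\alpha\nabla U(x_n),\qquad n\geq0.
\label{eq:hb}
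\end{align}
The extrapolated points of Nesterov's method satisfy the same recurrence with $\nabla U(x_n)$ replaced by $(1+\eta)\nabla U(x_n)-\eta\nabla U(x_{n-1})$.

Fix a friction $\gamma>0$. On functions of $(y,v)\in\R^{2d}$, the operators
\begin{align*}
\cH=v\cdot\nabla_y+F\cdot\nabla_v,\qquad
\cR=\gamma(\Delta_v-v\cdot\nabla_v),\qquad
\cD=\Delta_y+F\cdot\nabla_y
\end{align*}
generate the Hamiltonian flow, velocity refreshment and overdamped Langevin dynamics. Kinetic Langevin dynamics has generator $\cL=\cH+\cR$. Let $\nu=\mu\otimes\mathcal N(0,I_d)$. If $U\in\Cp$ grows at least quadratically, these operators map $\Cp$ to itself, and integration by parts gives
\begin{align}
\nu(\cH g)=\nu(\cR g)=\nu(\cD g)=0,\qquad g\in\Cp.
\label{eq:null}
\end{align}

\section{Second order bias of the Nesterov sampler}\label{sec:bias}

For a step $h>0$, put $\eta=e^{-\gamma h}$, $\alpha=h(1-\eta)/\gamma$, $\sigma=(2h/\gamma)^{1/2}$ and
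\begin{align*}
\theta_0=\frac{1-\eta}2+\sqrt{\frac{\eta(1-\eta^2)}2},\qquad
\theta_1=\frac{1-\eta}2-\sqrt{\frac{\eta(1-\eta^2)}2}.
\end{align*}
With independent standard Gaussian vectors $\xi_n$, the sampler of \citet{sharma2026} is
\begin{align}
\begin{aligned}
Y_{n+1}&=Y_n+hV_n+\sigma\theta_0\xi_{n+1},\\
hV_{n+1}&=\eta hV_n+\alpha\{(1+\eta)F(Y_{n+1})-\eta F(Y_n)\}+\sigma(\eta\theta_0+\theta_1)\xi_{n+1}.
\end{aligned}
\label{eq:ns}
\end{align}
The following hypotheses are Assumptions~3.1 and~3.2 of that paper.

\begin{assumption}\label{ass:bias}
The potential $U\in\Cp(\R^d)$ satisfies $U\geq0$, and $\nabla U$ is globally Lipschitz. It is the sum of a smooth convex function and a smooth function that is bounded with all its derivatives. For some $\beta\in(0,1)$, $c>0$, $C\geq0$ and all $y$,
\begin{align*}
U(y)\geq c|y|^2-C,\qquad
\tfrac12\,y\cdot\nabla U(y)\geq\beta U(y)+\frac{\gamma^2\beta(2-\beta)}{8(1-\beta)}|y|^2-C.
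\end{align*}
\end{assumption}

\begin{theorem}\label{thm:bias}
Under Assumption~\ref{ass:bias}, for each $\varphi\in\Cp(\R^d)$ there are $h_0,C>0$ such that the position marginal $\mu_h$ of any invariant probability measure of \eqref{eq:ns} satisfies
\begin{align*}
|\mu_h(\varphi)-\mu(\varphi)|\leq Ch^2,\qquad 0<h<h_0.
\end{align*}
\end{theorem}

Since $\theta_0$ is of order $\sqrt h$, the transition operator of \eqref{eq:ns} expands in powers of $\sqrt h$. The original proof deals with this through an $h$-dependent reference measure, a Taylor expansion conditioned on a Gaussian vector, and four Poisson equations whose solutions are tracked in weighted norms. We replace the chain by a more familiar one with exactly the same $\mu_h$.

\begin{lemma}\label{lem:split}
Let $t=\{2\alpha\eta/(1+\eta)\}^{1/2}$. For small $h$ there are positive numbers $q=2\alpha+\cO(h^3)$ and $r=1-\eta^2+\cO(h^3)$ such that $\mu_h$ is the position marginal of an invariant probability measure $\pi_h$ of the chain
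\begin{align}
\begin{aligned}
y'&=y+tv+\tfrac12t^2F(y)+\alpha F(y)+\sqrt q\,\zeta,\\
v'&=\eta\bigl[v+\tfrac12t\{F(y)+F(y')\}\bigr]+\sqrt r\,\zeta',
\end{aligned}
\label{eq:split}
\end{align}
where $\zeta,\zeta'$ are independent standard Gaussian vectors, drawn afresh at each step.
\end{lemma}

Thus, apart from $\cO(h^3)$ in the two variances, one update consists of a leapfrog step of length $t$, an unadjusted Langevin increment of length $\alpha$ and an exact refreshment. These correspond to $\cH$, $\cD$ and $\cR$, so \eqref{eq:null} explains why the first order bias vanishes.

The interpretation of Nesterov's correction as overdamped motion of the position is due, in continuous time, to \citet{li2022}. Trading one noise vector for two is familiar from the innovations representation in linear filtering \citep{anderson1979}. After Lemma~\ref{lem:split}, we follow the usual Poisson equation argument \citep{talay1990,abdulle2015,leimkuhler2016}, with the Lyapunov function of \citet{mattingly2002}.

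\section{Non-acceleration of heavy-ball samplers}\label{sec:hb}

Fix $d\geq2$ and $0<m\leq L$, and put $\kappa=L/m$. Let
\begin{align*}
\cU=\{U\in C^\infty(\R^d):\ mI_d\preceq\nabla^2U\preceq LI_d,\ U(0)=0,\ \nabla U(0)=0\}.
\end{align*}
This class is preserved by the dilations $U_R(x)=R^2U(x/R)$. A sampler is a chain $Z_{n+1}=\Phi_U(Z_n,\xi_{n+1})$ in a Euclidean space, whose state consists of the position and any auxiliary variables. The inputs $\xi_n$ are independent and identically distributed, with $\E|\xi_1|^2<\infty$. Their law and the constants below may depend on $m,L,d$, but not on $U$.

\begin{assumption}\label{ass:hb}
There are $a,b\geq0$, $\alpha>0$ and $\eta\in[0,1)$ such that, for every $U\in\cU$:
\begin{itemize}
\item[(i)] $\Phi_U(0,0)=0$ and $|\Phi_U(z,\xi)-\Phi_U(\widetilde z,\widetilde\xi)|\leq a|z-\widetilde z|+b|\xi-\widetilde\xi|$;
\item[(ii)] $\Phi_{U_R}(Rz,\xi)=R\,\Phi_U(z,\xi/R)$ for $R\geq1$;
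\item[(iii)] each heavy-ball trajectory \eqref{eq:hb} is, for $n\geq0$, the position component of a noiseless orbit $z_{n+1}=\Phi_U(z_n,0)$.
\end{itemize}
\end{assumption}

All three conditions belong to the setting of \citet[Theorem~6]{sharma2026}, which covers OBABO, BAOAB, BBK and UBU, among others.

\begin{theorem}\label{thm:hb}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{ass:hb} hold. Suppose that $C<\infty$, $\rho\in(0,1)$ and probability measures $\Pi_U$ with finite second moments satisfy
\begin{align}
\W\bigl(\Law_z(Z_n),\Pi_U\bigr)\leq C\rho^n\,\W(\delta_z,\Pi_U)
\label{eq:rate}
\end{align}
for all $U\in\cU$, all initial states $z$ and all $n\geq0$. Then
\begin{align*}
1-\rho\leq C_0/\kappa.
\end{align*}
In particular, for each $c>0$ and all sufficiently large $\kappa$, \eqref{eq:rate} cannot hold with $\rho=e^{-c/\sqrt\kappa}$, whatever the parameters, the noise law and the prefactor $C$.
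\end{theorem}

Without friction, that is, with $\eta=1$, the recurrence \eqref{eq:hb} travels around a regular polygon in a suitable quadratic well. Scale the polygon to have unit sides. The friction at each vertex then has size exactly $1-\eta$, and the vertices are at least one unit apart. Hence disjoint copies of one bump cancel the friction and change $\alpha\nabla^2U$ by only $\cO(1-\eta)$, however many vertices there are. This is Step~3 below.

\begin{proof}
Fix $\chi\in C^\infty(\R)$ with $\chi(0)=1$ and support in $(-1/4,1/4)$. For a unit vector $e\in\R^d$, let
\begin{align*}
g_e(x)=(e\cdot x)\,\chi(|x|^2).
\end{align*}
This function is supported in $\{|x|<1/2\}$, and the product rule gives $\nabla g_e(0)=e$ and $\|\nabla^2g_e\|\leq B:=3\sup|\chi'|+\sup|\chi''|$. We take $C_0=32B$. Since $B\geq1$, we may assume $\kappa\geq16$. We identify the first coordinate plane of $\R^d$ with $\mathbb C$.

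\medskip\noindent\textbf{Step 1: removing the noise.}
Let $(z_n)$ be the noiseless orbit from $z$. By (i) and induction,
\begin{align*}
\W\bigl(\Law_z(Z_n),\delta_{z_n}\bigr)=(\E|Z_n-z_n|^2)^{1/2}\leq A_n:=b\,(\E|\xi_1|^2)^{1/2}\sum_{j=0}^{n-1}a^j.
\end{align*}
Fix any $n$ with $C\rho^n\leq1/2$, and put $M=\W(\delta_0,\Pi_U)<\infty$. The triangle inequality and \eqref{eq:rate} give
\begin{align*}
\W(\delta_{z_n},\Pi_U)\leq A_n+C\rho^n(|z|+M).
\end{align*}
For $z=0$ we have $z_n=0$, so $M\leq2A_n$. For general $z$ it follows that
\begin{align*}
|z_n|\leq M+\W(\delta_{z_n},\Pi_U)\leq C\rho^n|z|+4A_n.
\end{align*}
Apply this to $U_R$ and $Rz$, whose noiseless orbit is $(Rz_n)$ by (ii). Dividing by $R$ and letting $R\to\infty$ yields $|z_n|\leq C\rho^n|z|$. By (iii),
\begin{align}
\text{every heavy-ball trajectory for a potential in $\cU$ is $\cO(\rho^n)$.}
\label{eq:det}
\end{align}

\medskip\noindent\textbf{Step 2: quadratics.}
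Let $\lambda\in[m,L]$, and let $r_1,r_2\in\mathbb C$ be the roots of $r^2-(1+\eta-\alpha\lambda)r+\eta$. The sequences $x_n=r_i^{n+1}$ are trajectories for $\lambda|x|^2/2$, so $|r_i|\leq\rho$ by \eqref{eq:det}. As $r_1r_2=\eta$, one root has modulus at most $\sqrt\eta\leq(1+\eta)/2$. Using $\alpha\lambda=|1-r_1|\,|1-r_2|$ with $\lambda=m$ and with $\lambda=L$, we obtain
\begin{align}
(1-\rho)(1-\eta)\leq2\alpha m,\qquad \alpha L\leq4.
\label{eq:quad}
\end{align}

\medskip\noindent\textbf{Step 3: a polygon with unit sides.}
The numbers $s_K=|e^{2\pi\mathrm i/K}-1|$ satisfy $s_2^2=4>\alpha L/2$, $s_{2K}\geq s_K/2$ and $s_K\to0$. Hence, for some $K\in\{4,8,16,\dots\}$, the number $s=s_K$ satisfies
\begin{align*}
\alpha L/8\leq s^2\leq\alpha L/2.
\end{align*}
The points $x_n=s^{-1}e^{2\pi\mathrm in/K}$ are the vertices of a regular $K$-gon whose sides $e_n=x_n-x_{n-1}$ are unit vectors, and $e_{n+1}-e_n=-s^2x_n$. Define the smooth potential
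\begin{align}
U(x)=\frac{s^2}{2\alpha}|x|^2-\frac{1-\eta}{\alpha}\sum_{j=1}^Kg_{e_j}(x-x_j).
\label{eq:potential}
\end{align}
The vertices are at distance at least $1$ from each other and at least $1/2$ from the origin. The bumps therefore have disjoint supports, which avoid the origin. Consequently $U(0)=0$, $\nabla U(0)=0$ and $\alpha\nabla U(x_n)=s^2x_n-(1-\eta)e_n$. Thus
\begin{align*}
x_n+\eta e_n-\alpha\nabla U(x_n)=x_n+e_n-s^2x_n=x_{n+1},
\end{align*}
so $(x_n)$ is a heavy-ball trajectory of constant nonzero norm. By \eqref{eq:det}, $U\notin\cU$.

On the other hand, every eigenvalue of $\nabla^2U$ lies within $B(1-\eta)/\alpha$ of $s^2/\alpha\in[L/8,L/2]$. Since $m\leq L/16$, the fact that $U\notin\cU$ forces $B(1-\eta)/\alpha>L/16$. Together with \eqref{eq:quad}, this gives
\begin{align*}
1-\rho\leq\frac{2\alpha m}{1-\eta}\leq\frac{32B}{\kappa}.
\end{align*}
The last assertion follows because $\kappa(1-e^{-c/\sqrt\kappa})\to\infty$.
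\end{proof}

We now compare this proof with earlier ones. The dilation comes from \citet{goujaud2025} and was applied to samplers by \citet{bourabee2026}. Step~1 is a shortened form of the reduction in \citet{sharma2026}, from which we take the bound $M\leq2A_n$. Because we pass to the noiseless orbit before dilating, the expected energy estimates and the mean square limit of that proof are not needed. Step~2 is classical \citep{polyak1964}.

The main simplification is Step~3. Cycles on regular polygons are due to \citet{goujaud2025}. They realize them with a squared distance to a convex polygon, determine the admissible parameters for each period, show that these regions cover all fast tunings, and smooth the potential afterwards. \citet{fotopoulos2026} project those cycles to the line. The simplest earlier proof known to us is that of \citet[Section~4 and Appendix~F]{liu2026}. It already treats the cycle as an undamped oscillation with an $\cO(1-\eta)$ correction to the force, and it matches the period to $\alpha L$. Its nodes are unevenly spaced cosines, so it needs a phase shift, a bound on all secant slopes that is uniform in the period, and a smooth interpolation of the sorted data within the curvature bounds. In \eqref{eq:potential}, disjointness of the supports replaces all three. Those works give better numerical constants, and the last two also cover $d=1$. Neither refinement is part of Sharma's theorem.

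\appendix

\section{Proofs for Section~\ref{sec:bias}}\label{app:bias}

We use throughout that $1-\eta=\gamma h+\cO(h^2)$, $\alpha=h^2+\cO(h^3)$ and $t=h-\gamma h^2/2+\cO(h^3)$.

\subsection{Proof of Lemma~\ref{lem:split}}

Define $G(y,u;e,e')=(y',u')$ by
\begin{align*}
y'=y+u+e,\qquad u'=\eta u+\alpha\{(1+\eta)F(y')-\eta F(y)\}+e'.
\end{align*}
In the variables $(Y,hV)$, the sampler \eqref{eq:ns} is $G(\,\cdot\,;a_1\xi,a_2\xi)$, where $a_1=\sigma\theta_0$ and $a_2=\sigma(\eta\theta_0+\theta_1)=\sigma(1-\eta)(1-\theta_0)$. Both are positive for small $h$. Put
\begin{align*}
\delta=a_1a_2/\eta,\qquad q=a_1^2-\delta,\qquad p=a_2^2+(1-\eta^2)\delta.
\end{align*}
Since $\sigma^2=2\alpha/(1-\eta)$ and $\theta_0+\theta_1=1-\eta$, we have
\begin{align*}
q&=-\frac{\sigma^2\theta_0\theta_1}{\eta}=\alpha\Bigl(1+\eta-\frac{1-\eta}{2\eta}\Bigr)=2\alpha+\cO(h^3),\\
(1-\eta)^2q+p&=\{(1-\eta)a_1+a_2\}^2=2\alpha(1-\eta).
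\end{align*}
Hence $q>0$ for small $h$, and $p=2\alpha\eta(1-\eta)+\cO(h^5)$. So $r:=p/t^2$ equals $1-\eta^2+\cO(h^3)$.

Let $(Y,V)$ have the given invariant law, let $w\sim\mathcal N(0,\delta I_d)$, and take $(Y,V),w,\xi,\zeta,\zeta'$ independent. The centred Gaussian pairs $(w+\sqrt q\,\zeta,\ \eta w+\sqrt p\,\zeta')$ and $(a_1\xi,\ a_2\xi+w)$ have the same law: in each coordinate, both have variances $a_1^2$ and $a_2^2+\delta$ and covariance $a_1a_2$. Therefore
\begin{align*}
G(Y,hV+w;\sqrt q\,\zeta,\sqrt p\,\zeta')
&=G(Y,hV;\,w+\sqrt q\,\zeta,\ \eta w+\sqrt p\,\zeta')\\
&\overset{\mathrm{law}}=G(Y,hV;a_1\xi,a_2\xi)+(0,w)
\overset{\mathrm{law}}=(Y,hV+w).
\end{align*}
Thus the law of $(Y,hV+w)$ is invariant for $G(\,\cdot\,;\sqrt q\,\zeta,\sqrt p\,\zeta')$. Now make the bijective change of variables $u=tv+(t^2/2+\alpha)F(y)$, which leaves $y$ unchanged. Since $\alpha\eta-t^2/2=\eta t^2/2$, it turns this chain into \eqref{eq:split}. \qed

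\subsection{Proof of Theorem~\ref{thm:bias}}

Let $Q$ be the transition operator of \eqref{eq:split}. Write $z=(y,v)$ and $\langle z\rangle=1+|z|$. Constants do not depend on $h$, $z$ or the choice of invariant measure.

We quote one fact about the semigroup $(S_s)$ generated by $\cL$ \citep[Proposition~2.15]{kopec2015}. Under Assumption~\ref{ass:bias}, for each $g\in\Cp(\R^{2d})$ and each multi-index $\ell$, there are $C,N,\lambda>0$ with
\begin{align*}
|\partial^\ell\{S_sg-\nu(g)\}(z)|\leq Ce^{-\lambda s}\langle z\rangle^N,\qquad s\geq0,\quad z\in\R^{2d}.
\end{align*}
Hence $\psi=-\int_0^\infty\{S_sg-\nu(g)\}\der s$ belongs to $\Cp$ and solves $\cL\psi=g-\nu(g)$.

\medskip\noindent\textbf{Moments.}
The function $\Gamma=1+U(y)+\frac14|v|^2+\frac14|v+\gamma y|^2$ is comparable to $\langle z\rangle^2$, has bounded Hessian, and satisfies
\begin{align*}
(v,F-\gamma v)\cdot\nabla\Gamma=\tfrac\gamma2\,(y\cdot F-|v|^2)\leq C-c\Gamma
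\end{align*}
for some $c>0$. As $F$ is Lipschitz, the increment $J=(y'-y,v'-v)$ obeys
\begin{align*}
|\E J-h(v,F-\gamma v)|\leq Ch^2\langle z\rangle,\qquad
|J|\leq Ch\langle z\rangle+C\sqrt h\,(|\zeta|+|\zeta'|).
\end{align*}
Fix an integer $k\geq1$. Since $\|\nabla^2\Gamma^k\|\leq C_k\langle z\rangle^{2k-2}$, Taylor's formula and Young's inequality give, for $h$ below a threshold depending on $k$,
\begin{align*}
Q\Gamma^k\leq(1-ch+C_kh^2)\Gamma^k+C_kh\Gamma^{k-1}\leq(1-ch/2)\Gamma^k+C_k'h.
\end{align*}
By iteration and invariance, for all $n$ and $M>0$,
\begin{align*}
\pi_h(\Gamma^k\wedge M)\leq\pi_h\bigl(\{(1-ch/2)^n\Gamma^k+2C_k'/c\}\wedge M\bigr).
\end{align*}
Letting $n\to\infty$ and then $M\to\infty$ shows that each moment of $\pi_h$ stays bounded as $h\to0$.

\medskip\noindent\textbf{Expansion.}
Fix $f\in\Cp$. In pointwise identities, $\cO(h^j)$ denotes a term bounded by $h^j$ times a fixed polynomial in $|z|$ and, before expectations are taken, in $|\zeta|$. We have $Q=Q_1Q_2$, where
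\begin{align*}
Q_1f(z)=\E f\bigl(y',v+\tfrac12t\{F(y)+F(y')\}\bigr),\qquad
Q_2f(z)=\E f(y,\eta v+\sqrt r\,\zeta').
\end{align*}
Both increments in $Q_1$ are $\cO(h)$, and the velocity increment equals $tF+\frac12t\,DF\,(tv+\sqrt q\,\zeta)+\cO(h^3)$. Taylor's formula to second order gives
\begin{align*}
Q_1f=f+t\cH f
&+\tfrac12t^2\bigl\{F\cdot\nabla_yf+(DF\,v)\cdot\nabla_vf+\nabla^2f[(v,F),(v,F)]\bigr\}\\
&+\alpha F\cdot\nabla_yf+\tfrac12q\Delta_yf+\cO(h^3).
\end{align*}
The expression in braces is $\cH^2f$, and the second line is $h^2\cD f+\cO(h^3)$.

Since $\partial_rQ_2f=\frac12Q_2\Delta_vf$, replacing $r$ by $1-\eta^2$ changes $Q_2f$ by $\cO(h^3)$. After this replacement, $Q_2$ is the Ornstein--Uhlenbeck semigroup generated by $\cR$ at time $h$. Dynkin's formula therefore gives $Q_2f=f+h\cR f+\frac12h^2\cR^2f+\cO(h^3)$. As $Q_1$ preserves polynomial bounds uniformly in small $h$, we may compose the two expansions:
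\begin{align}
Qf=f+h\cL f+h^2\cL_2f+\cO(h^3),\qquad
\cL_2=\cH\bigl(\tfrac12\cH+\cR-\tfrac\gamma2\bigr)+\tfrac12\cR^2+\cD.
\label{eq:expansion}
\end{align}
Here $\cL_2f\in\Cp$ does not depend on $h$, and $\nu(\cL_2f)=0$ by \eqref{eq:null}.

\medskip\noindent\textbf{Conclusion.}
Given $g\in\Cp$, take $\psi\in\Cp$ with $\cL\psi=g-\nu(g)$, and integrate \eqref{eq:expansion} for $f=\psi$ against $\pi_h$. Invariance and the moment bounds yield
\begin{align}
\pi_h(g)-\nu(g)=-h\,\pi_h(\cL_2\psi)+\cO(h^2).
\label{eq:final}
\end{align}
In particular, $\pi_h(g)=\nu(g)+\cO(h)$ for every $g\in\Cp$. Applied to the function $\cL_2\psi$, this gives $\pi_h(\cL_2\psi)=\cO(h)$, so the right-hand side of \eqref{eq:final} is $\cO(h^2)$. Taking $g(y,v)=\varphi(y)$ and using Lemma~\ref{lem:split} completes the proof. \qed

\end{document}
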